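# The Price of the Odd One Out: Tight Bounds for the Crowd-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplet centroid of a data set is the item that is least often the outlier in a set of three. It was introduced as a substitute for the medoid, the item with the smallest sum of distances, in settings where distances exist only in the minds of human workers. We ask how much this substitution can cost, assuming that the answers are error-free and come from an arbitrary metric. We prove that the distance sum of the triplet centroid is at most $1+\sqrt6\approx3.449$ times the optimum, and that this constant is tight. We then show that the best ratio any deterministic algorithm can guarantee from the same answers is exactly 3. The outlier task is therefore strictly weaker for this purpose than two other common triplet tasks, which allow ratio 2 when distances are distinct. Finally, for fixed $\varepsilon$ and confidence, ratio $3+\varepsilon$ is reached in one parallel round with a number of tasks that does not depend on the size of the data.

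## Introduction

Heikinheimo and Ukkonen (2013) proposed to find a representative item of a set $\mathcal D$ with a single type of human intelligence task (HIT): a worker sees three items and points at the odd one out. The item that is pointed at least often, over all triplets, is the *triplet centroid*. Their CROWD-MEDIAN algorithm approximates it from a sample of triplets.

The triplet centroid stands in for the *medoid*, the item $v$ that minimizes

$$D(v)=\sum_{u\in\mathcal D}d(v,u).$$

The original evidence for this substitution concerns normal distributions. However, nobody knows the geometry of the distance that workers apply to photographs or magazine covers. We assume only the triangle inequality, and ask:

> How far from optimal can the triplet centroid be? How much of the loss is due to counting outliers, and how much to asking about outliers in the first place?

Both parts have exact answers. The task forces a factor of 3, and counting raises it to $1+\sqrt6$.

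**Summary of contributions**

All results assume error-free answers from a single metric.

- We prove that the worst-case approximation ratio of the triplet centroid is exactly $1+\sqrt6$ (Theorems 1 and 2).
- We give a deterministic algorithm, CROWD-PEEL, that has ratio 3 with the same HIT. No deterministic algorithm has a smaller ratio, even if it sees every triplet (Theorems 3 and 4).
- We show that both upper bounds survive sampling, up to an additive $\varepsilon$. For fixed accuracy and confidence, CROWD-MEDIAN with one pruning cycle needs $O(|\mathcal D|\log|\mathcal D|)$ HITs, and CROWD-PEEL needs a constant number (Theorems 5 and 6).

After reviewing related work and fixing the model, we analyze the triplet centroid, which is the main technical part of the paper. We then present the optimal algorithm and reduce the number of HITs.

## Related Work

Two lines of research bear on our question. The second is closer in its methods.

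**Centrality from comparisons:** Besides the outlier task, one can ask which of two items is closer to an *anchor* (Tamuz et al. 2011), or which of three items is the *most central*. Kleindessner and von Luxburg (2017) relate the latter task to lens depth, and compare the resulting medoid estimate with CROWD-MEDIAN experimentally. Rendsburg and Garreau (2021) analyze the Euclidean notions of centrality behind such scores. Arias-Castro and Jiang (2020) prove consistency of ordinal $k$-medoids. Raychaudhury et al. (2026) obtain constant-factor clustering guarantees from noisy comparisons between arbitrary pairs of distances. We know of no earlier approximation guarantee for the triplet centroid in general metrics, and no earlier tight bound for the outlier task.

**Metric distortion:** In voting theory, the worst-case loss from using rankings in place of distances is called distortion (Anshelevich et al. 2018). When voters and candidates coincide, the rankings carry the same information as anchored triplets, and Gkatzelis, Halpern, and Shah (2020) achieve ratio 2. Their result does not apply here, because an outlier answer does not order the two longer sides of a triangle. The classical lower bound of 3 does not apply either, as it needs voters who are not candidates.

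We borrow several ideas from this area. Certifying a winner by a matching is due to Munagala and Wang (2019) and Gkatzelis, Halpern, and Shah (2020). Building the matching by elimination follows Kizilkaya and Kempe (2022), and resembles the ordinal greedy matching of Anshelevich and Sekar (2016). Cheng, Dughmi, and Kempe (2018) compare a winner with the average score near the optimum, and use random distances to split the vote within a cluster. We use both devices.

## Design Principles

The data set $\mathcal D$ consists of $n\ge3$ items located in a metric space $(M,d)$. Several items may share a location. We evaluate algorithms under the following rules.

1. *Only outlier answers are available.* As in the original definition, $c$ is the *outlier* of a triplet $\{c,u,v\}$ if $d(u,v)<\min\{d(c,u),d(c,v)\}$. A triplet whose shortest side is tied has no outlier. A HIT reports the outlier, if there is one. Our lower bounds have no ties.
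2. *The metric is arbitrary.* The *ratio* of an item $a$ is $D(a)/\min_{v\in\mathcal D}D(v)$. Our upper bounds also hold against any point $o\in M$ outside the data.
3. *Guarantees concern the item returned.* By the triangle inequality, a uniformly random item has expected ratio at most 2, but it may be arbitrarily bad. We want bounds that hold always, or with any prescribed confidence.

**Definition 1.** The *score* $S(v)$ is the number of triplets whose outlier is $v$. A *triplet centroid* is an item of minimum score.

We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron, Lugosi, and Massart 2013).

## Analysis of the Triplet Centroid

The argument uses two consequences of having minimum score. The score of a triplet centroid is at most the average over all items. It is also at most the average over a small core near the optimum. The first fact handles most configurations, and the second determines the constant.

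### Linked Pairs

Fix an item $a$ and a point $o\in M$ at positive distance, and scale so that $d(a,o)=1$. We use the constants

$$\lambda=\sqrt6,\qquad z=\frac\lambda2=1.2247\ldots,\qquad \eta=\frac{1+z}{\lambda}=0.9082\ldots,\qquad \theta=z-\eta=0.3164\ldots$$

For an item $v$, let $r(v)=d(o,v)$ and $s(v)=d(a,v)$, and put

$$f(v)=1+r(v)-s(v),\qquad \varphi(v)=f(v)+\lambda r(v),\qquad g(v)=1-\varphi(v).$$

Since $g=s-(1+\lambda)r$, the inequality $D(a)\le(1+\sqrt6)D(o)$ is equivalent to

$$G:=\frac1n\sum_{v\in\mathcal D}g(v)\le0 .$$

The triangle inequality gives $0\le f\le2r$. Hence $g\le1$, and

$$r\le\frac{\varphi}{\lambda},\qquad f\le\frac{\varphi}{1+z},\qquad f+r\le\frac{3\varphi}{2+\lambda}. \tag{1}$$

**Definition 2.** Items $u$ and $v$, not necessarily distinct, are *linked*, written $u\sim v$, if $d(u,v)<\min\{s(u),s(v)\}$.

The item $a$ is linked to nothing. Two other distinct items are linked exactly when $a$ is the outlier of the triplet they form with it.

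**Lemma 1.** *If $u\not\sim v$, then $f(u)+r(v)\ge1$ or $f(v)+r(u)\ge1$. If also $\varphi(u)\le\varphi(v)$, then*

$$g(v)\le-z+\eta\varphi(u)=-\theta-\eta g(u). \tag{2}$$

*Proof.* We have $\min\{s(u),s(v)\}\le d(u,v)\le r(u)+r(v)$, which is the first claim. Since $1+z<\lambda$ and $\varphi(u)\le\varphi(v)$, either alternative together with (1) gives $\varphi(v)/(1+z)+\varphi(u)/\lambda\ge1$. This rearranges to (2). □

We group the items by their value of $\varphi$.

| Set | Condition | Size divided by $n$ |
|---|---|---|
| $C$ (the core) | $\varphi<0.39$ | $x$ |
| $K$ | $\varphi<1$ | $k=x+m$ |
| $N$ | $1\le\varphi<1+\theta$ | $\ell$ |
| $W$ | $\varphi\ge1+\theta$ | $w$ |
| $B=N\cup W$ | $\varphi\ge1$ | $y=1-k$ |

Since $\varphi(a)=2+\lambda$, we have $a\in W$, so $y\ge w>0$. Let $E(U,V)$ denote the number of linked pairs in $U\times V$, divided by $n^2$.

**Lemma 2.** *Every item of $K$ is linked to every item of $K\cup N$. If $a$ is a triplet centroid, then*

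$$k^2+2E(K,B)<\tfrac13, \tag{3}$$

$$(1-w)^2-\tfrac12\ell^2+2E(K,W)<\tfrac13. \tag{4}$$

*In particular, $k<1/\sqrt3$ and $y>0.42$.*

*Proof.* Suppose an unlinked pair meets $K$. Its member $u$ with the smaller $\varphi$ has $g(u)>0$, so by (2) the other member lies in $W$. This proves the first claim.

By (1), all items of $N$ have $f<0.6$ and $r<0.54$. Those with $r>0.4$ have $f<1+\theta-0.4\lambda<0.34$. Split $N$ according to whether $r\le0.4$. Within either part, $f(u)+r(v)<1$ for all $u,v$, so all pairs are linked by Lemma 1. Thus $E(N,N)\ge\ell^2/2$.

The scores sum to at most $\binom n3$, so $S(a)\le(n-1)(n-2)/6$. The number of ordered linked pairs, including the diagonal, is at most $2S(a)+n-1<n^2/3$. Both inequalities follow, because $k^2+2k\ell+\ell^2/2=(1-w)^2-\ell^2/2$. □

### Comparison with the Core

The next lemma shows that, when the core is large, links between $C$ and $B$ count against $a$ as if they removed items from $B$.

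**Lemma 3.** *Let $a$ be a triplet centroid, suppose that $x\ge y$, and put $e=E(C,B)/x$. Then*

$$\tfrac23x^2+xm\le(y-e)^2 .$$

*Proof.* The claim is homogeneous, so in this proof we multiply $x,m,y,e$ by $n$. The first three are now cardinalities, and $xe$ is the number of linked pairs in $C\times B$. Every $c\in C$ satisfies $r(c)<0.16$ and $f(c)+2r(c)<0.39$.

*Step 1: close items.* Call $u$ *close* to $c\in C$ if $2d(c,u)<s(u)$. Every $u\in K$ is close to every $c\in C$, since (1) gives $f(u)+r(u)<0.68$, and therefore

$$s(u)-2d(c,u)\ge1-f(u)-r(u)-2r(c)>0 .$$

Suppose that $c$ is the outlier of $\{c,u,v\}$ and $u\not\sim v$. One of $s(u),s(v)$ is at most $d(u,v)$, so both are at most $2d(u,v)$. As $d(u,v)<\min\{d(c,u),d(c,v)\}$, neither $u$ nor $v$ is close to $c$.

*Step 2: attached items.* Call $b\in B$ *attached* to $c\in C$ if some $c'\in C$ is the outlier of $\{c',c,b\}$. In that case $d(b,c)<d(c,c')<r(c)+0.16$, and so

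$$s(b)\ge s(c)-d(b,c)>0.84-f(c)>2r(c)+0.45 .$$

Hence $b$ is close to $c$. Moreover, every $c''\in C$ satisfies

$$d(b,c'')\le d(b,c)+r(c)+r(c'')<2r(c)+0.32 .$$

This bound is less than $s(b)$. It is also less than $0.64$, whereas $s(c'')\ge1-r(c'')>0.84$. So $b$ is linked to all of $C$.

Let $i_c$ be the number of items attached to $c$, and let $i$ be the average of $i_c$ over $C$. Each attached item accounts for $x$ linked pairs in $C\times B$, so $i_c\le e$. Also $i_c\le y-1$, because $a\in B$ is linked to nothing.

*Step 3: counting.* Let $\mathcal A$ be the set of unordered linked pairs of distinct items. Let $\mathcal O_c$ be the set of pairs $\{u,v\}$ such that $c$ is the outlier of $\{c,u,v\}$. Since $|\mathcal A|=S(a)\le S(c)=|\mathcal O_c|$,

$$\sum_{c\in C}|\mathcal A\setminus\mathcal O_c|\le\sum_{c\in C}|\mathcal O_c\setminus\mathcal A| . \tag{5}$$

We bound the left side using three kinds of pairs. Recall that all pairs in $K$ are linked, and that a triplet has at most one outlier.

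- Pairs inside $C$ contribute at least $x\binom x2-\binom x3=x(x^2-1)/3$.
- Pairs between $C$ and $K\setminus C$ contribute at least $m\left(x^2-\binom x2\right)\ge mx^2/2$.
- Pairs between $C$ and $B$ contribute at least $x^2(e-i)$. Indeed, $xe$ of them lie in $\mathcal A$. At most $xi$ of them lie in any given $\mathcal O_c$, because $\{c',b\}\in\mathcal O_c$ makes $b$ attached to $c'$.

By Steps 1 and 2, a pair in $\mathcal O_c\setminus\mathcal A$ consists of items of $B$ that are not attached to $c$. Thus

$$|\mathcal O_c\setminus\mathcal A|\le\binom{y-i_c}2\le\frac{(y-i_c)^2-1}2\le\frac{y^2-2yi_c+e^2-1}2 .$$

Substituting into (5) and multiplying by $2/x$ gives

$$\tfrac23(x^2-1)+xm+2x(e-i)\le y^2-2yi+e^2-1 .$$

Since $x\ge y$ and $e\ge i$, we may replace $2x(e-i)$ by $2y(e-i)$. The terms containing $i$ cancel, and the claim follows. □

### The Exact Ratio

**Theorem 1.** *In every metric space, every triplet centroid $a$ satisfies $D(a)\le(1+\sqrt6)\,D(o)$ for all $o\in M$.*

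*Proof.* The claim is trivial if $d(a,o)=0$. Otherwise we use the notation above and show that $G\le0$. We write $\mathrm I\{\cdot\}$ for the indicator function.

*Case 1: $x\ge y$.* Let $\mu\ge0$ be the average of $\varphi$ over $C$. For $c\in C$ and $b\in B$,

$$g(b)\le-z\,\mathrm I\{b\not\sim c\}+\eta\varphi(c).$$

This is (2) if the pair is unlinked, and follows from $g(b)\le0$ otherwise. Average over $c$, sum over $b$, and use $g\le0.61$ on $K\setminus C$. With $e\le y$ as in Lemma 3,

$$G\le x(1-\mu)+0.61m-z(y-e)+\eta y\mu\le x+0.61m-z(y-e).$$

Here $x>0.42$ and $m\le1-2y<0.16$, so $0.61^2m\le0.28x$. Lemma 3 and $z^2=3/2$ now give

$$(x+0.61m)^2\le x^2+\tfrac32xm\le z^2(y-e)^2 .$$

Hence $G\le0$.

*Case 2: $x<y$ and $k\ge1/2$.* Choose $C'$ with $C\subseteq C'\subseteq K$ and $|C'|=|B|$, and let $\mu$ be the average of $\varphi$ over $C'$. For $b\in B$, let $\deg(b)$ be the number of items of $K$ linked to $b$, divided by $n$. We claim that

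$$g(b)\le-z+\eta\mu+\lambda\deg(b). \tag{6}$$

If $b\in N$, then $\deg(b)=k\ge1/2$, so the right side is nonnegative. If $b\in W$, then (2) and $g(b)\le-\theta=-z+\eta$ show that

$$g(b)\le-z+\eta\varphi(c)+\eta\,\mathrm I\{b\sim c\}\qquad\text{for all }c\in C'.$$

Averaging over $C'$ proves (6), because $\eta/y<0.91/0.42<\lambda$.

Summing (6) and applying (3), we get

$$\begin{aligned}G&\le y(1-\mu)+0.61(k-y)-zy+\eta y\mu+\lambda E(K,B)\\&\le0.61k-(z-0.39)(1-k)+z\left(\tfrac13-k^2\right).\end{aligned}$$

For $k\le1/\sqrt3$, the last expression has derivative at least $0.22+z-\sqrt2>0$. Its value at $k=1/\sqrt3$ is less than $0.3522-0.3528$. Hence $G<0$.

*Case 3: $k<1/2$.* Suppose that $G>0$. Then $K$ is nonempty. Let $\kappa\in(0,1]$ be the average of $g$ over $K$, and write $E=E(K,W)$. For $c\in K$, $b\in W$ and any $\rho\in[0,\eta]$,

$$g(b)\le-\theta-\rho\big(g(c)-\mathrm I\{b\sim c\}\big).$$

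This follows from (2) for an unlinked pair, and from $g(c)\le1$ and $g(b)\le-\theta$ for a linked pair. Since $g\le0$ on $N$, averaging over $c$ and summing over $b$ gives

$$0<G\le\kappa(k-\rho w)-\theta w+\rho E/k. \tag{7}$$

Taking $\rho=0$ shows that $k>\theta w$.

Suppose first that $k\le\eta w$. Taking $\rho=k/w$ in (7) gives $E>\theta w^2$. Also $0\le\ell<1-(1+\theta)w$. The left side of (4) therefore exceeds

$$\tfrac12-(1-\theta)w+\left(\tfrac12+\theta-\tfrac12\theta^2\right)w^2\ \ge\ \tfrac12-0.69w+0.76w^2\ >\ 0.34,$$

a contradiction.

Suppose next that $k>\eta w$. Then $0\le\ell<1-1.9w$, so (4) implies $\frac12-0.1w-0.805w^2<\frac13$. This forces $w>1/3$. Taking $\rho=\eta$ in (7), and using $\kappa\le1$ and $\eta/k<1/w$, gives $E>w(zw-k)$. The left side of (4) therefore exceeds

$$(1-w)^2-\tfrac12(1-w-k)^2+2w(zw-k).$$

The derivative of this expression in $k$ is $1-3w-k<0$. It is thus at least its value at $k=1/2$, namely

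$$\tfrac78-\tfrac52w+\left(\lambda+\tfrac12\right)w^2\ \ge\ \frac78-\frac{25}{16\lambda+8}\ >\ 0.34 .$$

This again contradicts (4). □

The bound is approached when a tight majority cluster shares its penalties evenly, while one item avoids penalties by sitting behind a diffuse minority.

**Theorem 2.** *For every $\varepsilon>0$ there is a finite metric space with distinct pairwise distances whose triplet centroid is unique and has ratio greater than $1+\sqrt6-\varepsilon$.*

*Proof.* Fix $0<\alpha<\sqrt{3/2}$ and $0<\gamma<0.1$. Let $\mathcal D=P\cup Q\cup\{a\}$, where $|Q|=q$ is large and $|P|=p=\lfloor\alpha q\rfloor$. Define $d_0$ on pairs of distinct items as follows.

| Pair | within $P$ | $a$ to $Q$ | within $Q$ | $P$ to $Q$ | $a$ to $P$ |
|---|---|---|---|---|---|
| $d_0$ | $0$ | $1$ | $1+2\gamma$ | $1+4\gamma$ | $2$ |

After contracting $P$ to a point, all values lie in $[1,2]$, so $d_0$ satisfies the triangle inequality. For each pair draw $\pi(u,v)$ independently and uniformly from $(\gamma,2\gamma)$. Then $\pi$ is a metric, and so is $d=d_0+\pi$. Adding $\pi$ only breaks ties of $d_0$, and almost surely breaks all of them.

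In a triplet with exactly two items of $P$, the third item is the outlier. In a triplet with exactly one item of $P$, that item is the outlier. The item $a$ is never the outlier against two items of $Q$. Inside $P$ or inside $Q$, the three members of a triplet are equally likely to be the outlier. Hence, for $b\in Q$ and $c\in P$,

$$S(a)=\binom p2,\qquad \mathbb E\,S(b)\ge\binom p2+\frac13\binom{q-1}2,\qquad \mathbb E\,S(c)=\frac13\binom{p-1}2+\binom{q+1}2 .$$

Since $\alpha^2<3/2$, both expectations exceed $S(a)$ by $\Omega(n^2)$.

Changing one value of $\pi$ changes $S(v)$ by at most $n$ if the pair contains $v$, and by at most 1 otherwise. The squares of these bounds sum to at most $2n^3$. By McDiarmid's inequality, $S(v)$ falls $n^{7/4}$ below its mean with probability at most $\exp(-\sqrt n)$. For large $q$, some choice of $\pi$ therefore makes $a$ the unique triplet centroid.

Finally, $D(a)\ge2p+q$, while $D(c)\le q+2+6\gamma n$ for $c\in P$. As $q\to\infty$, the quotient of these bounds tends to $(1+2\alpha)/(1+6\gamma(1+\alpha))$. Let $\gamma\to0$ and $\alpha\to\sqrt{3/2}$. □

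## The Crowd-Peel Algorithm

### An Optimal Use of the Answers

The median of a list of numbers can be found by repeatedly deleting the two extremes. Outlier answers need not reveal the farthest pair. It is enough, however, to delete a pair that is never the shortest side of a triangle among the remaining items.

**Algorithm 1** CROWD-PEEL$(\mathcal D)$

1. Collect the answers to all triplets, and set $U\leftarrow\mathcal D$.
2. While $|U|\ge3$, find distinct $u,v\in U$ such that no other $c\in U$ is the outlier of $\{c,u,v\}$, and remove $u$ and $v$ from $U$.
3. Return any item of $U$.

A farthest pair of $U$ always qualifies in Step 2, so the algorithm is well defined.

**Theorem 3.** *In every metric space, the item $a$ returned by CROWD-PEEL satisfies $D(a)\le3D(o)$ for all $o\in M$.*

*Proof.* We may assume $d(a,o)=1$. Define $r,s,f$ as before, and let $\psi=f+2r=1+3r-s$. We must show that $\sum_v\psi(v)\ge n$.

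The item $a$ is present at every removal, so every removed pair $\{u,v\}$ is unlinked. Since $\psi\ge2r$ and $\psi\ge2f$, the first claim of Lemma 1 gives

$$\psi(u)+\psi(v)\ge2. \tag{8}$$

At most two items remain at the end, and together they contribute at least $\psi(a)=4$. □

**Theorem 4.** *Let $0<\varepsilon\le1$, and let $n$ be even and sufficiently large. Consider algorithms that see the outlier of every triplet, run on $n$-point metrics with distinct pairwise distances. Every deterministic algorithm has ratio greater than $3-\varepsilon$ on some such metric. Every randomized algorithm has ratio greater than $3-\varepsilon$ with probability at least $\varepsilon/7$ on some such metric.*

*Proof.* Split $\mathcal D$ into groups $P$ and $Q$ of size $h=n/2$. Let $\gamma=1/(6h)$, and fix distinct values $\pi(u,v)\in(\gamma,2\gamma)$. For a nonempty $R\subseteq Q$, define $d_0$ on pairs of distinct items as follows.

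| Pair | within $P$ | within $Q$ | $P$ to $Q\setminus R$ | $P$ to $R$ |
|---|---|---|---|---|
| $d_0$ | $0$ | $1$ | $1+2\gamma$ | $2$ |

As before, $d_R=d_0+\pi$ is a metric with distinct distances. For $R\subseteq P$, exchange the roles of the groups.

All metrics $d_R$ produce the same answers. Within a group, the outlier is determined by $\pi$. In a mixed triplet, it is the item that is alone in its group. The distribution of the output thus does not depend on $R$.

Take a group that contains the output with probability at least $1/2$, and let $R$ consist of its $j=\lfloor\varepsilon h/3\rfloor$ most likely items. The output lies in $R$ with probability at least $j/(2h)\ge\varepsilon/7$ for large $h$. For a deterministic algorithm it lies in $R$ with certainty.

Under $d_R$, the items of $R$ have $D\ge3h-1$, and the items of the other group have $D\le h+j+1$. The quotient tends to $3/(1+\varepsilon/3)>3-\varepsilon$. □

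### Comparison with Other Triplet Tasks

Suppose that all distances are distinct. With anchored triplets one can remove a pair $u,v$ in which each item is the farthest remaining item from the other. With the most-central task, which reveals the longest side of a triangle, one can remove the farthest remaining pair.

In both cases the surviving item $a$ satisfies

$$d(a,u)+d(a,v)\le2d(u,v)\le2\big(d(o,u)+d(o,v)\big).$$

If a second item $a'$ survives, then $d(a,a')\le d(o,a)+d(o,a')$. Summing gives ratio 2, which for anchored triplets recovers the bound of Gkatzelis, Halpern, and Shah (2020).

Theorem 4 therefore separates the outlier task from both alternatives. The three HITs show the same items and ask for one click each, but no number of outlier answers can match the guarantee of the other two.

### Using Fewer HITs

Randomization is needed to keep these ratios at near-linear cost. Chang (2017) proves that, for constant $\varepsilon>0$, no deterministic algorithm with $o(n^2)$ exact distance queries has ratio $4-\varepsilon$, and three such queries simulate a HIT.

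We begin with CROWD-MEDIAN with one pruning cycle, the version used in the original human experiments. It makes $H$ passes over $\mathcal D$. In each pass, every item forms a triplet with an independent, uniformly random pair of other items. It returns an item that was the outlier least often.

**Theorem 5.** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $H\ge(50/\varepsilon)^4\ln(2n/\delta)$. With probability at least $1-\delta$, CROWD-MEDIAN with one pruning cycle and $H$ passes returns an item $a$ with $D(a)\le(1+\sqrt6+\varepsilon)D(o)$ for all $o\in M$.*

*Proof.* Put $\xi=(\varepsilon/50)^2$. The sampled score of $v$ is a sum of independent indicators with mean $3HS(v)/\binom{n-1}2\le3H$. By Bernstein's inequality, it deviates from its mean by $3H\xi$ with probability at most $2\exp(-H\xi^2)\le\delta/n$. With probability at least $1-\delta$, we therefore have

$$S(a)\le\min_vS(v)+\xi n^2 .$$

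If $\xi n^2<1$, then $a$ is a triplet centroid and Theorem 1 applies. Otherwise add $j=\lceil n\sqrt{2\xi}\rceil\le2.5n\sqrt\xi=\varepsilon n/20$ copies of $a$ to the data. Every item at the location of $a$ still has score $S(a)$. Every other score grows by at least $\binom{j+1}2\ge\xi n^2$. So $a$ is a triplet centroid of the enlarged data set.

Write $\Lambda=1+\sqrt6$. Theorem 1 and the inequality $n\,d(a,o)\le D(a)+D(o)$ give

$$D(a)\le\Lambda\big(D(o)+j\,d(a,o)\big)\le\Lambda D(o)+\frac{\Lambda\varepsilon}{20}\big(D(a)+D(o)\big).$$

The claim follows because

$$\frac{\Lambda(1+\varepsilon/20)}{1-\Lambda\varepsilon/20}=\Lambda+\frac{\Lambda(1+\Lambda)\,\varepsilon}{20-\Lambda\varepsilon}\le\Lambda+\varepsilon .\qquad\square$$

CROWD-PEEL does not even need to see most of the items.

**Theorem 6.** *Let $0<\varepsilon\le1$, let $t\ge3$ be odd, and fix $o\in M$. Run CROWD-PEEL on $t$ items drawn independently and uniformly from $\mathcal D$. The result $a$ satisfies $D(a)\le(3+\varepsilon)D(o)$ with probability at least $1-t\exp(-(t-1)\varepsilon^2/50)$, where $D$ refers to the full data set.*

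*Proof.* Fix a position in the sample, and condition on it holding an item $a$ with $D(a)>(3+\varepsilon)D(o)$. Then $d(a,o)>0$. Scale this distance to 1 and define $\psi$ as in Theorem 3.

The averages of $\psi$ and $r$ over $\mathcal D$ satisfy $\bar\psi<1-\varepsilon\bar r$ and $\bar\psi\le4\bar r$. Hence $\bar\psi<4/(4+\varepsilon)\le1-\varepsilon/5$.

If this position is returned, the other $t-1$ sampled items have been split into pairs that satisfy (8). Their average of $\min\{\psi,2\}$ is then at least 1. These are $t-1$ independent values in $[0,2]$ with mean at most $1-\varepsilon/5$. By Hoeffding's inequality, the event has probability at most $\exp(-(t-1)\varepsilon^2/50)$. A union bound over the $t$ positions completes the proof. □

For failure probability $\delta$, it suffices to take $t=O(\varepsilon^{-2}\log(2/(\varepsilon\delta)))$. The at most $\binom t3$ HITs can all be posted at once. By Theorem 4, the constant 3 cannot be lowered if $\delta$ is to be arbitrarily small.

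## Conclusion and Future Work

With error-free answers from a metric, the triplet centroid approximates the medoid without any distributional assumption, and its exact worst-case ratio is $1+\sqrt6$. Using the same answers to peel pairs improves this to 3. Any better deterministic guarantee in general metrics requires a different question to the workers.

Our lower bounds use general metrics, and we do not know the corresponding constants for Euclidean data. We have not analyzed erroneous answers or multiple pruning cycles. It also remains open whether ratio 3 can be reached deterministically with $O(n^2)$ HITs.
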